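# Solution sets and uniqueness sets of nonconvex Hamilton–Jacobi equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex Hamiltonian, the solutions of the critical Hamilton–Jacobi equation are given by a minimization formula, and the uniqueness sets for this formula are characterized by a density condition. We determine what replaces these facts for coercive Hamiltonians on tori without convexity, when the dimension of the torus may be increased. A nonempty family of functions on a compact set $K\subset\mathbb T^m$ is the trace of the set of all solutions of such an equation, with $K$ a uniqueness set, if and only if it is closed, equi-Lipschitz, invariant under addition of constants, and a lattice for the pointwise order. The equation can be posed in dimension $\max\{2m+3,6\}$, with a smooth Hamiltonian that has a regular zero level and is arbitrarily close to a convex one. We also show that, after two auxiliary points are adjoined, every nonempty, closed, upward closed family of compact subsets of $K$ is a family of uniqueness sets. In particular, there is no density criterion in general.

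## 1. Introduction

We study the set $\mathcal S(H)$ of all continuous viscosity solutions of
$$H(\xi,Du(\xi))=0\quad\text{in }\mathbb T^n=\mathbb R^n/\mathbb Z^n. \tag{1.1}$$
The Hamiltonian $H$ is continuous and coercive, that is, $H(\xi,p)\to\infty$ as $|p|\to\infty$, uniformly in $\xi$. By Lions, Papanicolaou and Varadhan [13], there is exactly one constant whose subtraction from $H$ makes $\mathcal S(H)$ nonempty. Solutions are in general not unique, even up to constants. One therefore wants to know what the set $\mathcal S(H)$ looks like, and at which points a solution has to be known in order to be identified.

If $H$ is convex in $p$, weak KAM theory gives the formula
$$u(\xi)=\min_{\eta\in A}\big(d(\xi,\eta)+u(\eta)\big)\quad\text{for }u\in\mathcal S(H), \tag{1.2}$$
where $A$ is the Aubry set and $d$ is a quasi-pseudo metric. The traces of solutions on $A$ are exactly the functions that satisfy $u(\xi)-u(\eta)\le d(\xi,\eta)$ there. We refer to [7] for these facts. Fujita and Ishii [8] proved that $A$ can be replaced in (1.2) by a set $D$ if and only if $D$ is dense in $A$ for the pseudo metric $d(\xi,\eta)+d(\eta,\xi)$. The associated metric space is the Mather quotient; see [14, 6] for examples and for estimates of its size. Uniqueness sets for convex equations, including degenerate viscous ones, are studied by means of Mather measures in [15], and a finite dimensional theory for convex monotone maps is given in [1].

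Much less is known without convexity. Generalized Mather measures were introduced in [5], but we know of no substitute for (1.2). One structural property does survive. By Perron's method [10], two solutions have a greatest lower bound among solutions, in the manner of Tarski's theorem [16].

Our purpose is to show that this lattice property is the whole structure. Theorem 2.9 says that every nonempty, closed, equi-Lipschitz lattice of functions on a compact set $K\subset\mathbb T^m$, invariant under addition of constants, is the trace of some $\mathcal S(H)$ on a uniqueness set. The equation is posed on a torus of dimension $\max\{2m+3,6\}$, however complicated the lattice is. The Hamiltonian can be taken smooth, with $D_pH\ne0$ on $\{H=0\}$. It can also be taken to be an arbitrarily small perturbation of a convex, though not strictly convex, function of $p$ alone.

Theorem 2.10 is the nonconvex counterpart of the criterion of [8]. Once two auxiliary points are adjoined, the compact uniqueness sets obey only two rules: they are stable under enlargement and under Hausdorff limits. Example 3.1 shows that, already in dimension six, there need not be any set $A$ and any pseudo metric for which a density criterion holds. Our constructions use the additional variables, and we do not claim that the dimensions are optimal.

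Both results rest on Theorem 2.6. Every order-preserving map of the $1$-Lipschitz functions on $\mathbb T^m$ into themselves that commutes with constants is exactly the time-one map of a first order equation in finitely many more variables, with a continuous Hamiltonian and Lipschitz solutions.

Several earlier ideas are related to this theorem. Monotone semigroups that are local and regular are generated by partial differential equations [2]; we assume neither property. Monotone maps that commute with constants have min–max representations [12], but here the parameters of such a representation would range over an infinite dimensional space. Second order equations can be approximated by deterministic games [11], and some nonlocal operators become local after a variable is added [4]. Our main step is to construct strict subsolutions and supersolutions of one equation near any prescribed finite number of data, with a gradient bound independent of that number. This bound allows us to pass from approximation to exact equality in a fixed dimension.

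Section 2 contains the results and their proofs, and Section 3 contains examples.

## 2. Main results

We write $\operatorname{dist}$ for the flat distance on a torus and $\|\cdot\|$ for the supremum norm. For $m\le n$ we identify $\mathbb T^m$ with $\mathbb T^m\times\{0\}\subset\mathbb T^n$. Differential equations and inequalities are understood in the viscosity sense.

We use the basic theory as presented in [3]. In particular, for any continuous $G$, the comparison principle holds between Lipschitz subsolutions and supersolutions of $u_t+G(t,z,Du)=0$. For Sard's theorem, the Morse lemma and the other facts of differential topology used below, see [9].

We call $D\subset\mathbb T^n$ a *uniqueness set* for $H$ if, for all $u,v\in\mathcal S(H)$,
$$u\le v\ \text{ on }D\quad\Longrightarrow\quad u\le v\ \text{ on }\mathbb T^n .$$
For convex $H$ and nonempty $D\subset A$, this agrees with the definition in [8]. Indeed, $\inf_{\eta\in D}(d(\cdot,\eta)+u(\eta))$ is then a solution that coincides with $u$ on $D$.

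Let $K$ be a nonempty compact subset of a torus. We call a nonempty set $S\subset C(K)$ *admissible* if it has the following properties.

- **(A1)** $S$ is closed, and its elements have a common Lipschitz constant.
- **(A2)** If $u\in S$ and $c\in\mathbb R$, then $u+c\in S$.
- **(A3)** Any $u,v\in S$ have a greatest lower bound $u\wedge v$ in $S$ for the pointwise order.

The function $u\wedge v$ may be smaller than $\min\{u,v\}$.

**Proposition 2.1.** *Let $H$ be continuous and coercive, with $\mathcal S(H)\neq\emptyset$, and let $K$ be a compact uniqueness set for $H$. Then $\mathcal S(H)|_K$ is admissible.*

*Proof.* The set $\mathcal S(H)$ satisfies (A2), and it satisfies (A1) by coercivity and stability. If $u,v\in\mathcal S(H)$, then $\min\{u,v\}$ is a supersolution lying above the solution $u-\|u-v\|$. By Perron's method, the supremum of all subsolutions below $\min\{u,v\}$ is a solution. This proves (A3).

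Restriction to $K$ is an order isomorphism of $\mathcal S(H)$ onto its image, and it commutes with constants. It is therefore an isometry, and the three properties pass to the image. $\square$

We call a map $\Phi$ between sets of functions *topical* if it preserves order and $\Phi(f+c)=\Phi(f)+c$ for $c\in\mathbb R$. Such a map satisfies
$$\max(\Phi(f)-\Phi(g))\le\max(f-g). \tag{2.1}$$

**Lemma 2.2.** *If $S\subset C(K)$ is admissible, there is a topical map $\Pi:C(K)\to S$ that is the identity on $S$.*

*Proof.* Let $f\in C(K)$. By (A2), the set $S_f=\{v\in S:v\ge f\}$ is nonempty and has a lower bound in $S$. Let $(v_j)$ be dense in $S_f$. The sequence $v_1\wedge\dots\wedge v_j$ is nonincreasing and bounded below, so by (A1) it converges uniformly to an element $\Pi(f)$ of $S$. This element is the greatest lower bound of $S_f$ in $S$, and the stated properties follow. $\square$

In particular, $\Pi(\max\{u,v\})$ is a least upper bound of $u,v\in S$, so an admissible set is a lattice.

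We next realize topical maps by evolution equations. Fix $m\ge1$ and put
$$l=\max\{m+1,3\},\qquad N=m+l,\qquad z=(x,y)\in\mathbb T^m\times\mathbb T^l=\mathbb T^N .$$

A strict subsolution minus a strict supersolution of the same equation has no interior local maximum. The following lemma is an approximate converse.

**Lemma 2.3.** *Let $Q$ be a compact subset of an open set $O\subset\mathbb T^N$. Let $v_i^\pm\in C^\infty(O)$, $1\le i\le J$, satisfy $|Dv_i^\pm|<L$ on $Q$. Assume that, for all $i,j$, the Hessian of $v_i^--v_j^+$ has a positive eigenvalue at every critical point of this function in $Q$.*

*Then for every $\delta>0$ there are locally Lipschitz functions $w_i^\pm$ on $O$ and a smooth function $F:\mathbb T^N\times\mathbb R^N\to[-1,1]$ such that $|w_i^\pm-v_i^\pm|\le\delta$ on $Q$, $F(z,p)=0$ for $|p|\ge L$, and*
$$F(z,Dw_i^-)\le-1,\qquad F(z,Dw_i^+)\ge1\quad\text{in }\operatorname{Int}Q\quad\text{for all }i .$$

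*Proof.* The hypotheses persist under perturbations that are small in $C^2$. We obtain $w_j^+$ by adding to $v_j^+$ a small linear combination of the functions $\cos2\pi z_a$ and $\sin 2\pi z_a$, $1\le a\le N$, whose gradients span $\mathbb R^N$ at every point. For almost every choice of coefficients, all the functions $v_i^--w_j^+$ are Morse functions and have no critical point in a given finite set. Making the choices successively for $j=1,\dots,J$, we arrange that, for each fixed $i$, the finite sets
$$Z_{ij}=\{z\in Q:Dv_i^-(z)=Dw_j^+(z)\},\qquad 1\le j\le J,$$
are pairwise disjoint.

Fix $i$. About each $z_0\in Z_{ij}$ there is a Morse chart $\zeta$ in which
$$v_i^--w_j^+=\text{const}+\zeta_1^2\pm\zeta_2^2\pm\dots\pm\zeta_N^2 .$$
The first sign is positive by the hypothesis on the Hessian. Take the domains of these charts, for all $z_0\in\bigcup_jZ_{ij}$, pairwise disjoint. In each chart choose a smooth, compactly supported $\chi\ge0$ that equals $1$ near $z_0$. For small $\eta>0$ put
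$$w_i^-=v_i^-+\eta\chi|\zeta_1|$$
in each chart, and $w_i^-=v_i^-$ elsewhere.

In a chart, $w_i^-$ is the maximum of the two smooth functions $v_i^-\pm\eta\chi\zeta_1$. Hence every element of its superdifferential at $z$ has the form
$$p=Dv_i^-(z)+\eta\varsigma D(\chi\zeta_1)(z),\qquad \varsigma\in\{-1,1\},\quad\varsigma\zeta_1(z)\ge0. \tag{2.2}$$
Let $\Gamma_i^-$ be the compact set of pairs $(z,p)$, $z\in Q$, given by (2.2) in the charts and by $p=Dv_i^-(z)$ outside them. Let $\Gamma_j^+$ be the graph of $Dw_j^+$ over $Q$.

We claim that $\Gamma_i^-\cap\Gamma_j^+=\emptyset$ if $\eta$ is small. In a fixed neighborhood of $Z_{ij}$ on which $\chi=1$, the $\zeta_1$-component of $p-Dw_j^+(z)$ is $2\zeta_1+\eta\varsigma$, which is not zero. On the rest of $Q$, the function $|Dv_i^--Dw_j^+|$ has a positive lower bound, while $p-Dv_i^-(z)=O(\eta)$. This proves the claim.

For small $\eta$, the sets $\bigcup_i\Gamma_i^-$ and $\bigcup_j\Gamma_j^+$ are thus disjoint compact subsets of $\{|p|<L\}$. Take a smooth $F$ with values in $[-1,1]$ and support in $\{|p|<L\}$, equal to $-1$ on the first set and to $1$ on the second. $\square$

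Let $\mathcal L$ be the set of $1$-Lipschitz functions on $\mathbb T^m$, and let $\Phi:\mathcal L\to\mathcal L$ be topical. For $y\in\mathbb T^l$ write $r=|y|=\operatorname{dist}(y,0)$. When $0<r<1/2$, write $y=r\omega$ with $\omega\in\mathbb S^{l-1}$.

Choose a smooth map $e:\mathbb T^l\to\mathbb T^m$ such that
$$e(r\omega)=\sqrt m\,(\omega_1,\dots,\omega_m)\mod\mathbb Z^m\qquad\text{for }\tfrac1{16}\le r\le\tfrac38 .$$
It is obtained by applying a cutoff in $\mathbb R^m$ before reducing modulo $\mathbb Z^m$. We denote the right side by $e(\omega)$. Since $l>m$, the map $\omega\mapsto e(\omega)$ is onto $\mathbb T^m$.

For $f\in\mathcal L$ set
$$U_f(x,y)=(1-s(r))\,\Phi(f)(x)+s(r)\,f(e(y)),\qquad s(r)=\min\{(8r-1)_+,1\}.$$
Thus $U_f$ carries the datum $f$ where $r\ge1/4$ and the value $\Phi(f)(x)$ where $r\le1/8$. The map $f\mapsto U_f$ is topical. By (2.1),
$$|\Phi(f)(x)-f(x')|\le\|\Phi(0)\|+\sqrt m\qquad\text{for }f\in\mathcal L,\ x,x'\in\mathbb T^m. \tag{2.3}$$
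Hence the functions $U_f$ and $f\circ e$ are equi-Lipschitz. For $0<\varepsilon<1/16$ put
$$Q_\varepsilon=\mathbb T^m\times\{|y|\le\tfrac14-\varepsilon\}.$$

**Lemma 2.4.** *There is a constant $L$ with the following property. For every $\varepsilon\in(0,1/16)$ there is a smooth $F:\mathbb T^N\times\mathbb R^N\to[-1,1]$, vanishing for $|p|\ge L$, such that every $f\in\mathcal L$ admits Lipschitz functions $w^\pm$ on $Q_\varepsilon$ with*
$$|w^\pm-U_f|\le\varepsilon\ \text{ on }Q_\varepsilon,\qquad F(z,Dw^-)\le-1,\quad F(z,Dw^+)\ge1\ \text{ in }\operatorname{Int}Q_\varepsilon .$$

It is essential that $L$ does not depend on $\varepsilon$.

*Proof. Step 1: a finite family.* Put $\delta=\varepsilon/6$. Choose smooth $f_1,\dots,f_J\in\mathcal L$ such that each $f\in\mathcal L$ is within $\delta$ of $f_i+c$ for some $i$ and some $c\in\mathbb R$. Choose smooth $\varphi_i\in\mathcal L$ with $\|\varphi_i-\Phi(f_i)\|\le\delta$. For $\lambda\in(\delta,2\delta)$ define
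$$\gamma_{ij}(\omega)=(f_i-f_j)(e(\omega)),\qquad c_{ij}(x)=\varphi_i(x)-\varphi_j(x)-2\lambda .$$

By Sard's theorem we can fix $\lambda$ so that, for all $i,j$, the functions $\gamma_{ij}$ and $c_{ij}$ have no common critical value. By compactness there is $\rho>0$ such that
$$Dc_{ij}(x)=0,\quad|\gamma_{ij}(\omega)-c_{ij}(x)|\le\rho\quad\Longrightarrow\quad|D\gamma_{ij}(\omega)|\ge\rho. \tag{2.4}$$

From (2.1) and the surjectivity of $e$ we get
$$\max c_{ij}\le\max(f_i-f_j)+2\delta-2\lambda<\max\gamma_{ij}.$$
We may therefore choose $J^2$ distinct points $\omega_{ij}\in\mathbb S^{l-1}$ with
$$\gamma_{ij}(\omega_{ij})>\max c_{ij}. \tag{2.5}$$

*Step 2: a tilt near the center.* Define vectors of $\mathbb R^l$ by $\alpha_i=(1,iJ,0,\dots,0)$ and $\beta_j=(0,-j,0,\dots,0)$. The unit vectors $\nu_{ij}=(\alpha_i-\beta_j)/|\alpha_i-\beta_j|$ are distinct. The sphere has dimension at least two, so it has a diffeomorphism $\theta$, isotopic to the identity, with $\theta(\omega_{ij})=\nu_{ij}$ for all $i,j$.

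Using the isotopy on concentric spheres, we obtain a diffeomorphism $\Theta$ of $\mathbb R^l$ that is the identity near $0$ and satisfies $\Theta(r\omega)=r\theta(\omega)$ for $r\ge1/16$. The function
$$\ell_{ij}(\omega)=(\alpha_i-\beta_j)\cdot\theta(\omega)$$
has exactly two critical points: a positive maximum at $\omega_{ij}$, and a nondegenerate minimum.

For $\mu\in(0,1/16)$ let $\sigma$ be a mollification of $(8r-1)_+$ such that $0\le\sigma'\le8$, $\sigma=0$ for $r\le1/8-\mu$, and $\sigma=8r-1$ for $r\ge1/8+\mu$. For $\kappa>0$ define, on $O=\mathbb T^m\times\{|y|<3/8\}$,
$$\begin{aligned}
v_i^-&=(1-\sigma(r))(\varphi_i(x)-\lambda)+\sigma(r)f_i(e(y))+\kappa\,\alpha_i\cdot\Theta(y),\\
v_j^+&=(1-\sigma(r))(\varphi_j(x)+\lambda)+\sigma(r)f_j(e(y))+\kappa\,\beta_j\cdot\Theta(y).
\end{aligned}$$

Without the terms containing $\kappa$, these functions have gradients bounded on $Q_\varepsilon$ by a constant $L_0$ that depends only on $m$, $e$ and $\|\Phi(0)\|$; see (2.3). Put $L=L_0+1$. For small $\kappa$ and $\mu$ we have
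$$|Dv_i^\pm|<L,\qquad|v_i^\pm-U_{f_i}|\le4\delta\quad\text{on }Q_\varepsilon. \tag{2.6}$$

*Step 3: the critical points.* We verify the hypothesis on the Hessians in Lemma 2.3, choosing first $\kappa$ and then $\mu$ small. Fix $i,j$, drop these indices, and put $v=v_i^--v_j^+$.

For $r\le1/8-\mu$ we have $D_yv=\kappa(D\Theta)^T(\alpha_i-\beta_j)\ne0$, so there is no critical point. For $r\ge1/8-\mu$,
$$v=(1-\sigma(r))c(x)+\sigma(r)\gamma(\omega)+\kappa r\ell(\omega).$$
Since $\sigma<1$ on $Q_\varepsilon$, a critical point in this region satisfies
$$Dc=0,\qquad\sigma'(\gamma-c)+\kappa\ell=0,\qquad\sigma D\gamma+\kappa rD\ell=0. \tag{2.7}$$
At a critical point the signature of the Hessian does not depend on the coordinates, so we may compute it in the variables $(x,r,\omega)$.

Suppose first that $r\ge1/8+\mu$. Then $\sigma'=8$, so $\gamma-c=O(\kappa)$, and (2.4) gives $|D\gamma|\ge\rho$ for small $\kappa$. Therefore
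$$v_{rr}=0,\qquad D_\omega v_r=8D\gamma+\kappa D\ell\neq0$$
if $\kappa$ is small, and the Hessian is indefinite. The smallness required of $\kappa$, here and in (2.6), does not depend on $\mu$. We now fix $\kappa$.

Suppose next that $|r-1/8|\le\mu$. Then $\sigma\le8\mu$, and the last equation in (2.7) gives $|D\ell|=O(\mu/\kappa)$. For small $\mu$, the point $\omega$ is therefore as close as we wish to one of the two critical points of $\ell$. Near the maximum point we have $\ell>0$ and, by (2.5), $\gamma-c>0$. This contradicts the second equation in (2.7). Near the minimum point, in a fixed chart of the sphere, the matrix
$$D_\omega^2v=\sigma D^2\gamma+\kappa rD^2\ell$$
is positive definite for small $\mu$. Thus the Hessian has a positive eigenvalue at every critical point in $Q_\varepsilon$.

*Step 4: conclusion.* Lemma 2.3 provides $F$ and $w_i^\pm$. Given $f\in\mathcal L$, choose $i$ and $c$ with $\|f-f_i-c\|\le\delta$, and put $w^\pm=w_i^\pm+c$. Since $\|U_f-U_{f_i}-c\|\le\delta$, it follows from (2.6) that $|w^\pm-U_f|\le6\delta=\varepsilon$. $\square$

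**Lemma 2.5.** *There is a continuous function $G_1$ on $[0,1]\times\mathbb T^N\times\mathbb R^N$, vanishing at $t=0$ and $t=1$, with the following property. For every $f\in\mathcal L$, the equation $u_t+G_1(t,z,Du)=0$ has a Lipschitz solution with*
$$u(0,\cdot)=f\circ e,\qquad u(1,\cdot)=U_f .$$
*Its Lipschitz constant in $(t,z)$ is bounded independently of $f$.*

*Proof.* Increase $L$ so that all the functions $U_f$ and $f\circ e$ are $L$-Lipschitz. For $j\ge1$ let $\varepsilon_j=8^{-j-1}$. Let $F_j$ be the function given by Lemma 2.4 for $\varepsilon_j$, multiplied by a smooth cutoff in $y$ that takes values in $[0,1]$, equals $1$ on $Q_{\varepsilon_j}$, and vanishes for $|y|\ge1/4$. Since $F_j$ is smooth and compactly supported, the Cauchy problem for
$$u_t+F_j(z,Du)=0 \tag{2.8}$$
is well posed.

Let $\mathcal X_f$ be the set of $L$-Lipschitz functions on $\mathbb T^N$ that equal $f\circ e$ for $|y|\ge1/4$. It contains $f\circ e$ and $U_f$. We claim that (2.8) preserves $\mathcal X_f$. We have $|u_t|\le1$, and $u_t=0$ where $|y|>1/4$. To check the Lipschitz bound, lift $u$ to $\mathbb R^N$ and suppose that, for some $\eta>0$, the function
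$$u(t,z)-u(t,z')-L|z-z'|-\eta t$$
has a positive maximum over a bounded time interval. The maximum is attained with $t>0$ and $z\ne z'$. The spatial gradients of the test function there have length $L$, so $F_j$ vanishes at them. The usual doubling of the time variable gives $\eta\le0$, a contradiction. The claim follows.

Put $E_0=1+\sup_{f\in\mathcal L}\|f\circ e-U_f\|$ and $E_j=(2L+2)\varepsilon_j$ for $j\ge1$. We next show that a solution of (2.8) with $u(0,\cdot)\in\mathcal X_f$ satisfies
$$\|u(0,\cdot)-U_f\|\le E_{j-1}\quad\Longrightarrow\quad\|u(E_{j-1},\cdot)-U_f\|\le E_j. \tag{2.9}$$
Outside $\operatorname{Int}Q_{\varepsilon_j}$ we have $|u-U_f|\le2L\varepsilon_j$ at all times, because both functions belong to $\mathcal X_f$. Let $w^\pm$ be given by Lemma 2.4. The functions
$$w^--(2L+1)\varepsilon_j-(E_{j-1}-t),\qquad w^++(2L+1)\varepsilon_j+(E_{j-1}-t)$$
are respectively a subsolution and a supersolution of (2.8) in $(0,E_{j-1})\times\operatorname{Int}Q_{\varepsilon_j}$. They enclose $u$ on the parabolic boundary. Comparison gives (2.9).

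Let $T_j=[1-2^{1-j},1-2^{-j}]$. Choose a continuous function $a_j$ on $T_j$, positive inside and zero at the ends, with
$$\int_{T_j}a_j\,dt=E_{j-1},\qquad a_j\le2^{j+1}E_{j-1}.$$
Define $G_1=a_j(t)F_j(z,p)$ for $t\in T_j$, and $G_1=0$ for $t=1$. Since $2^{j+1}E_{j-1}\to0$, the function $G_1$ is bounded and continuous.

On $T_j$ the equation $u_t+G_1=0$ is a time change of (2.8). Solving it on the successive intervals, starting from $f\circ e$, we obtain a solution on $[0,1)$ with $|Du|\le L$ and $|u_t|\le\|G_1\|$. By (2.9), its continuous extension to $t=1$ equals $U_f$. $\square$

For $u_0\in C(\mathbb T^N)$ define
$$Pu_0(x)=\min_{x',y}\big(u_0(x',y)+\operatorname{dist}(x,x')\big).$$
Then $Pu_0\in\mathcal L$ and $Pu_0(x)\le u_0(x,y)$. Moreover $Pf=f$ for $f\in\mathcal L$, regarded as a function of $(x,y)$.

**Theorem 2.6.** *Let $l=\max\{m+1,3\}$ and $N=m+l$. A map $\Phi:\mathcal L\to\mathcal L$ is topical if and only if there is a continuous function $G$ on $[0,1]\times\mathbb T^N\times\mathbb R^N$ such that, for every $f\in\mathcal L$, the equation*
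$$u_t+G(t,z,Du)=0\quad\text{in }(0,1)\times\mathbb T^N \tag{2.10}$$
*has a Lipschitz solution with $u(0,x,y)=f(x)$ and $u(1,x,y)=\Phi(f)(x)$.*

*In that case $G$ can be chosen so that, in addition:*

1. *$G$ vanishes at $t=0$ and $t=1$;*
2. *the above solutions have a common Lipschitz constant;*
3. *every Lipschitz initial datum $u_0$ on $\mathbb T^N$ gives a Lipschitz solution, and $u(1,x,y)=\Phi(Pu_0)(x)$.*

*Proof.* If such a $G$ exists, then $\Phi$ is topical by the comparison principle.

Conversely, let $\Phi$ be topical. The Hamiltonian $-V(z)$ adds $V$ to the initial datum in unit time. The Hamiltonians $|p_x|$ and $|p_y|$ replace it, in finite time, by its minimum over $x$ and over $y$, respectively. Divide $[0,1]$ into six intervals. After time changes whose speeds are continuous and vanish at the ends of these intervals, we can perform the following operations in succession:

- (a) take the minimum over $y$;
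- (b) add $\operatorname{dist}(x,e(y))$;
- (c) take the minimum over $x$;
- (d) run the equation of Lemma 2.5;
- (e) add $L|y|$, where $L$ is a common Lipschitz constant of the functions $U_f$;
- (f) take the minimum over $y$.

This defines a continuous $G$ with property 1. Let $u_0$ be Lipschitz and $f=Pu_0$. After (c) the solution equals $f(e(y))$, and after (d) it equals $U_f$. After (f) it equals
$$\min_y\big(U_f(x,y)+L|y|\big)=U_f(x,0)=\Phi(f)(x).$$
In each of the six operations, the Lipschitz constant is bounded in terms of that of $u_0$. This proves properties 2 and 3. $\square$

We now return to stationary equations.

**Proposition 2.7.** *Let $K\subset\mathbb T^m$ be compact and let $S\subset C(K)$ be admissible. There is a continuous coercive Hamiltonian $H_0$ on $\mathbb T^{N+1}\times\mathbb R^{N+1}$ such that $K$ is a uniqueness set for $H_0$ and $\mathcal S(H_0)|_K=S$.*

*Proof.* By rescaling the unknown, we may assume that the elements of $S$ are $1$-Lipschitz. Extend each $g\in S$ to the function
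$$Eg(x)=\min_{x'\in K}\big(g(x')+\operatorname{dist}(x,x')\big),$$
which belongs to $\mathcal L$. With $\Pi$ as in Lemma 2.2, put $\Phi(f)=E\,\Pi(f|_K)$. This is a topical retraction of $\mathcal L$ onto $E(S)$.

Let $G$ be given by Theorem 2.6, extended with period $1$ in $t$. For $f\in\mathcal L$ let $w_f$ be the solution of $u_t+G=0$ on $[0,\infty)\times\mathbb T^N$ with initial value $f$. These functions have a common Lipschitz constant $R_0$, and
$$w_f(t+1,\cdot)=w_{\Phi(f)}(t,\cdot).$$
Hence $w_f$ is periodic in $t$ if $f\in E(S)$, and it is bounded for every $f\in\mathcal L$.

Regard $(z,t)$ as a point of $\mathbb T^{N+1}$, with dual variable $(p,q)$, and set
$$H_0(z,t,p,q)=\max\{\,q+G(t,z,p),\ |(p,q)|-R_0-2\,\}.$$
This function is continuous and coercive, and $w_f\in\mathcal S(H_0)$ for $f\in E(S)$.

Conversely, let $u\in\mathcal S(H_0)$, and put $f=P(u|_{t=0})$. The function $u$ is a Lipschitz subsolution of $u_t+G=0$. By comparison and property 3 of Theorem 2.6, we have $u\le w_f$ for $t\ge1$.

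For $\eta\in(0,1)$, the function $w_f-\eta t$ is a Lipschitz subsolution of $H_0\le-\eta$ for $t>0$, while $u$ is a supersolution of $H_0\ge0$. The difference $w_f-\eta t-u$ tends to $-\infty$ as $t\to\infty$, and it is nonpositive at $t=0$. Comparison with a strict subsolution shows that it is nonpositive everywhere. Letting $\eta\to0$, we obtain $u=w_f$ for $t\ge1$. By periodicity, $u=w_{\Phi(f)}$.

Thus $\mathcal S(H_0)=\{w_{Eg}:g\in S\}$, and $w_{Eg}=g$ on $K$. The map $g\mapsto w_{Eg}$ preserves order, so $K$ is a uniqueness set. $\square$

The next lemma shows that, at the price of one more variable, smoothness and nondegeneracy of the Hamiltonian place no restriction on the solution set.

**Lemma 2.8.** *Let $H_0$ be continuous and coercive on $\mathbb T^n\times\mathbb R^n$, let $k\in\mathbb N$ and let $\varepsilon>0$. There is a Hamiltonian $H=H_*+W$ on $\mathbb T^{n+1}\times\mathbb R^{n+1}$ such that:*

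- **(i)** *$H_*$ is a smooth, convex, coercive function of the momentum alone, with $\min H_*\le-1$;*
- **(ii)** *$W$ is smooth and $\|W\|_{C^k}<\varepsilon$;*
- **(iii)** *the gradient of $H$ with respect to the momentum does not vanish on $\{H=0\}$.*

*Moreover, $\mathcal S(H)$ consists exactly of the elements of $\mathcal S(H_0)$, regarded as functions independent of the last variable.*

*Proof.* Choose $R$ with $H_0>0$ for $|p|\ge R$. Let $h\ge0$ be a smooth, convex, coercive function on $\mathbb R^n$ that vanishes exactly on $\{|p|\le R\}$.

Every open set is the positivity set of a nonnegative smooth function. Hence there is a smooth function $W(\xi,p)$ with
$$\{W<0\}=\{H_0<0\},\qquad\{W>0\}=\{H_0>0\}\cap\{h<\tfrac12\}.$$
It has compact support, and after multiplication by a positive constant we have $\|W\|_{C^k}<\min\{\varepsilon,1/4\}$. The function $H_1=h+W$ has the same sign as $H_0$ at every point. The definition of a viscosity solution involves only this sign, so $\mathcal S(H_1)=\mathcal S(H_0)$.

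For $a\in[1,2]$ define, with $(\tau,q)\in\mathbb T\times\mathbb R$,
$$H^a(\xi,\tau,p,q)=h(p)+q^2+2aq+W(\xi,p).$$
Properties (i) and (ii) hold. If $H^a=0$ and $\partial_qH^a=0$, then $q=-a$ and $h(p)=a^2-W>3/4$. At such a point $D_pH^a=Dh(p)\ne0$. This proves (iii).

The solutions of $H^a=0$ that do not depend on $\tau$ are exactly the elements of $\mathcal S(H_1)$. Call $a$ *exceptional* if there is a solution $u_a$ that does depend on $\tau$. It remains to show that there are only countably many exceptional values.

For exceptional $a$, the function $v_a(t,\xi,\tau)=u_a(\xi,\tau+2at)$ is a Lipschitz solution of
$$v_t+v_\tau^2+H_1(\xi,D_\xi v)=0 .$$
This equation does not involve $a$. If $b\ne a$ is also exceptional, comparison gives $\|v_a(t,\cdot)-v_b(t,\cdot)\|\le\|u_a-u_b\|$ for all $t\ge0$. Since $2(a-b)t$ takes all values modulo $1$, we conclude that
$$0<\delta_a:=\max_{s\in\mathbb T}\|u_a(\cdot,\cdot+s)-u_a\|\le2\|u_a-u_b\|.$$
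The same bound holds for $\delta_b$. The open balls with centers $u_a$ and radii $\delta_a/4$ are therefore pairwise disjoint in the separable space $C(\mathbb T^{n+1})$, so there are only countably many of them. Take $H=H^a$ with $a$ not exceptional. $\square$

We can now state the classification of solution sets.

**Theorem 2.9.** *Let $K\subset\mathbb T^m$ be a nonempty compact set and let $S\subset C(K)$ be nonempty. The following are equivalent.*

1. *$S$ is admissible.*
2. *For some $n\ge m$ there is a continuous coercive Hamiltonian $H$ on $\mathbb T^n\times\mathbb R^n$ such that $K$ is a uniqueness set for $H$ and $\mathcal S(H)|_K=S$.*
3. *For every $k\in\mathbb N$ and $\varepsilon>0$, statement 2 holds with $n=\max\{2m+3,6\}$ and with a smooth Hamiltonian that has properties* (i)–(iii) *of Lemma 2.8.*

*Proof.* Statement 3 implies 2, and 2 implies 1 by Proposition 2.1. Since $N+2=\max\{2m+3,6\}$, Proposition 2.7 and Lemma 2.8 show that 1 implies 3. $\square$

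In the situation of the theorem, restriction to $K$ is an isometric order isomorphism of $\mathcal S(H)$ onto $S$. Taking $m=1$, we see that every admissible set of functions on a finite set, of any cardinality, occurs on $\mathbb T^6$.

We turn to the question of which sets can be the uniqueness sets of an equation.

**Theorem 2.10.** *Let $K\subset\mathbb T^m$ be a nonempty compact set, and let $a,b$ be distinct points of $\mathbb T^m\setminus K$. Let $\mathcal U$ be a nonempty family of nonempty compact subsets of $K$. The following are equivalent.*

1. *$\mathcal U$ is closed for the Hausdorff distance, and every compact subset of $K$ that contains a member of $\mathcal U$ belongs to $\mathcal U$.*
2. *For some $n\ge m$ there is a continuous coercive Hamiltonian $H$ on $\mathbb T^n\times\mathbb R^n$ such that, for compact $D\subset K$,*
$$D\cup\{a,b\}\text{ is a uniqueness set for }H\quad\Longleftrightarrow\quad D\in\mathcal U .$$

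*When they hold, $n$ and $H$ can be chosen as in statement 3 of Theorem 2.9.*

*Proof.* Assume 2. A set containing a uniqueness set is a uniqueness set. Let $D_j\in\mathcal U$ converge to $D$, and let $u,v\in\mathcal S(H)$ satisfy $u\le v$ on $D\cup\{a,b\}$. For every $\varepsilon>0$ and large $j$ we have $u\le v+\varepsilon$ on $D_j\cup\{a,b\}$, and hence everywhere. Thus $D\in\mathcal U$, and 1 holds.

Assume 1. We first find nonempty compact sets $M_1,M_2,\dots\subset K$ such that
$$D\in\mathcal U\quad\Longleftrightarrow\quad D\cap M_j\ne\emptyset\ \text{ for all }j. \tag{2.11}$$
Fix a countable base of $K$. Consider the finite unions $V$ of basic sets, including the empty union, for which $\overline V\notin\mathcal U$. Let $(M_j)$ list the sets $K\setminus V$, with repetitions if necessary. They are nonempty because $K\in\mathcal U$. A member of $\mathcal U$ is contained in no such $V$, so it meets every $M_j$. If $D\notin\mathcal U$ is nonempty, then a small closed neighborhood of $D$ in $K$ is not in $\mathcal U$, since $\mathcal U$ is closed. By compactness, $D$ is contained in one of the sets $V$. This proves (2.11).

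Put
$$g_j(x)=(1-\operatorname{dist}(x,M_j))_+,\qquad I_j=(2^{-j},2^{1-j}),\qquad \phi(s)=\operatorname{dist}\Big(s,\ [0,1]\setminus\bigcup_jI_j\Big).$$
For $c\in\mathbb R$, $s\in[0,1]$ and $0\le\tau\le\phi(s)$, let $[c,s,\tau]$ be the function $u$ on $K\cup\{a,b\}$ given by
$$u(a)=c-s,\qquad u(b)=c+s,\qquad u=c+\tau g_j\ \text{ on }K\ \text{ if }s\in I_j .$$
If $s$ lies in no $I_j$, then $\tau=0$ and we set $u=c$ on $K$. Let $S$ be the set of all these functions. It is equi-Lipschitz and satisfies (A2). It is closed because $[c,s,\tau]$ depends continuously on its parameters and $(s,\tau)$ ranges over a compact set.

Let $u=[c,s,\tau]$ and $u'=[c',s',\tau']$ satisfy $u\le u'$ on $\{a,b\}$. This means that $c'-c\ge|s-s'|$, and it has the following consequences.

- **(α)** We have $c+\phi(s)\le c'+\phi(s')$.
- **(β)** If $s$ and $s'$ do not lie in a common $I_j$, then $u\le u'$. Indeed, $\phi(s)\le|s-s'|$, so that $u\le c+\phi(s)\le c'\le u'$ on $K$.
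- **(γ)** If $s,s'\in I_j$, then $u\le u'$ if and only if $c+\tau\le c'+\tau'$. This in turn is equivalent to $u\le u'$ at one point of $M_j$. Indeed, $u=(1-g_j)c+g_j(c+\tau)$ on $K$, and similarly for $u'$.

To verify (A3), take $u_i=[c_i,s_i,\tau_i]$, $i=1,2$. Define $c$ and $s\in[0,1]$ by
$$c-s=\min_i(c_i-s_i),\qquad c+s=\min_i(c_i+s_i).$$
Let $c+\tau$ be the least of $c+\phi(s)$ and of those numbers $c_i+\tau_i$ for which $s$ and $s_i$ lie in a common $I_j$. Then $0\le\tau\le\phi(s)$. By (β) and (γ), $u=[c,s,\tau]$ is a lower bound of $u_1$ and $u_2$.

Any other lower bound $u_0=[c_0,s_0,\tau_0]$ satisfies $u_0\le u$ on $\{a,b\}$. If $s_0$ and $s$ lie in no common $I_j$, then $u_0\le u$ by (β). Otherwise (α) and (γ) show that $c_0+\tau_0$ does not exceed any of the numbers defining $c+\tau$, and $u_0\le u$ by (γ). Hence $S$ is admissible.

Let $H$ be given by Theorem 2.9 for the set $K\cup\{a,b\}$ and the family $S$. If $D$ meets every $M_j$, then $D\cup\{a,b\}$ is a uniqueness set by (β) and (γ). If $D\cap M_j=\emptyset$, choose $\vartheta\in(0,1)$ with $g_j\le\vartheta$ on $D$, choose $s\in I_j$, and put $\tau=\phi(s)>0$. The inequality
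$$[0,s,\tau]\le[\vartheta\tau,s,0]$$
holds on $D\cup\{a,b\}$ and fails on $M_j$. In view of (2.11), this proves 2. $\square$

## 3. Examples

We give four examples. All the stationary Hamiltonians in them can be chosen smooth, with properties (i)–(iii) of Lemma 2.8.

**Example 3.1.** Let $m=1$, let $K=\{x_1,x_2,x_3\}$, and let $\mathcal U$ consist of the subsets of $K$ with at least two elements. Theorem 2.10 gives an equation on $\mathbb T^6$ for which $D\cup\{a,b\}$, with $D\subset K$, is a uniqueness set exactly when $D$ has at least two points.

For this equation there is no set $A\subset\mathbb T^6$ and no pseudo metric $\lambda$ on $\mathbb T^6$ such that the uniqueness sets are the sets whose $\lambda$-closure contains $A$. Suppose that there were. Since $\{x_1,a,b\}$ is not a uniqueness set, some $\xi\in A$ has positive distance from $x_1$, $a$ and $b$. Adding either $x_2$ or $x_3$ produces a uniqueness set, so $\lambda(\xi,x_2)=\lambda(\xi,x_3)=0$. Hence $\lambda(x_2,x_3)=0$, and the sets $\{x_2,a,b\}$ and $\{x_2,x_3,a,b\}$ have the same closure. Only the second is a uniqueness set, which is a contradiction.

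Thus the density criterion of [8, Theorem 2.8] cannot be extended to general coercive Hamiltonians by any choice of Aubry set and distance.

**Example 3.2.** Let $K=[0,1/2]\subset\mathbb T$, and let $\mathcal U$ be the family of compact subsets of $K$ with Lebesgue measure $|D|\ge1/4$. Lebesgue measure is upper semicontinuous for the Hausdorff distance, so Theorem 2.10 applies. We obtain a smooth Hamiltonian on $\mathbb T^6$ for which $D\cup\{a,b\}$, with $D\subset K$ compact, is a uniqueness set if and only if $|D|\ge1/4$. Only the measure of $D$ matters, and its position in $K$ plays no role.

**Example 3.3.** For convex $H$, the traces of solutions on the Aubry set form a convex set. Hence $\mathcal S(H)/\mathbb R$ is homeomorphic to a convex set.

Let $K\subset\mathbb T^2$ be a finite polygonal tree with a branch point, let $\rho$ be its length metric, and put
$$S=\{c+\rho(x,\cdot):c\in\mathbb R,\ x\in K\}.$$
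Properties (A1) and (A2) are clear. We have $c_0+\rho(x_0,\cdot)\le c+\rho(x,\cdot)$ if and only if $c_0\le c-\rho(x,x_0)$. On a tree, the minimum of two functions of the form $c-\rho(x,\cdot)$ is again of this form, and this gives (A3). By Theorem 2.9 there is a smooth Hamiltonian on $\mathbb T^7$ whose solutions, modulo constants, form a space homeomorphic to $K$. No convex Hamiltonian has such a solution set, in any dimension.

**Example 3.4.** Let $m\ge2$, let $B\subset\mathbb T^m$ be a ball of radius $1/4$, and let $K$ be the union of $\partial B$ and the concentric closed ball of radius $1/8$. Let $S$ consist of the restrictions to $K$ of the functions that are continuous on $\overline B$, harmonic in $B$ and $1$-Lipschitz on $\partial B$.

The set $S$ is admissible. The interior gradient estimate and the maximum principle give (A1), and $u\wedge v$ is the harmonic extension of $\min\{u,v\}|_{\partial B}$. Hence there is a first order coercive equation on $\mathbb T^{2m+3}$ whose solutions, restricted to $K$, are exactly these harmonic functions.

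Similarly, the heat operator $e^{\Delta}$ is a topical map of $\mathcal L$ into itself. By Theorem 2.6 there is a continuous Hamiltonian $G$ such that, for every $1$-Lipschitz $f$, the Lipschitz solution of (2.10) with initial value $f(x)$ equals $e^{\Delta}f(x)$ at time one.
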